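# Spatio-Temporal Graph Scattering with Unsynchronized Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

The spatio-temporal graph scattering transform (ST-GST) of Pan, Chen and Ortega has a separable and a joint design, and both assume that all nodes share one clock. We ask what happens when each node has its own unknown clock. Suppose that clock rates are wrong by at most $\rho$ and that neighboring clocks disagree by at most $\delta$. We prove that: i) joint features change by $O(\rho+\delta)$, with one constant for all weighted graphs, durations, numbers of scales and depths; ii) for separable features with $J_s$ spatial scales, the worst change has exact order $\min\{1,\rho+2^{J_s/2}\delta\}$; and iii) on paths, grids and other graphs with Gaussian heat kernel bounds, the sensitivity to any given pattern of offsets is equivalent to its Lipschitz norm for the joint design, and to its BMO norm for the separable design with all spatial scales. Thus joint scattering needs only local synchronization, while separable scattering needs global synchronization. Merging the filters outside a cone of scales gives joint stability at separable cost.

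## 1 Introduction

Time series on a graph are often not aligned in time. Examples include: i) sensor networks, where each device keeps its own clock, and ii) human motion, where the timing of one limb relative to another varies between performances. In both cases the time axis is warped differently at different nodes. This paper determines how scattering features respond to such warps.

**Separable and joint designs.** Pan et al. (2021) build ST-GST in two ways. The separable design pairs every spatial wavelet with every temporal wavelet, and the joint design uses wavelets on a product graph. They find the separable design more flexible, cheaper and more accurate. They prove its stability to additive noise and to perturbations of the spatial graph, and state that these results extend to the joint design. Their stability theory therefore does not distinguish the two designs.

**Local and global synchronization.** Treating a clock error as additive noise gives a bound in terms of the largest displacement in the network and the smoothness of the signal. Distant clocks, however, are much harder to synchronize than neighboring ones. In the standard distributed model, the optimal disagreement is linear in the diameter across the network and logarithmic between neighbors (Lenzen et al., 2010). We ask which of these two quantities ST-GST depends on, and find that the answer differs between the designs.

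Our contributions are the following.

- We give a condition on a filter bank that guarantees stability to node-dependent Lipschitz warps on every graph. The joint designs satisfy it with absolute constants, as does a cone design made of separable filters.
- We find the exact order of instability of every sub-bank of the separable design, and show that other choices of wavelets cannot remove the instability.
- We identify the norm in which each design measures a given pattern of offsets.

## 2 Related Work

**Scattering transforms.** Mallat (2012) proved deformation stability by propagating a commutator bound through the scattering tree, and we use the same propagation step. Nicola and Trapasso (2022) weakened the regularity required of the deformation. Chung (2026) obtained scale-uniform bounds for a one-dimensional dyadic model. Closest in method, Getter and Trapasso (2026) show that thin frequency channels destabilize planar wave-packet scattering, and they prove matching Sobolev estimates using flows and paraproducts. These results are Euclidean. Here one factor is an arbitrary graph, and our stability bound involves neither signal smoothness nor the size of the displacement.

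**Spatio-temporal graph networks.** Gama et al. (2019) study graph perturbations through integral Lipschitz filters, and Sabbaqi and Isufi (2022) do so on product graphs. Hadou et al. (2022) also allow one smooth time warp shared by all nodes. Tandon and Battiloro (2026) observe experimentally that constant clock offsets degrade ST-GST, and they compensate for known offsets with a sheaf. Our clocks are unknown and vary over both nodes and time.

**Commutator estimates.** On a single node, Lemma 4 below is a classical estimate of the type proved by Calderón (1965) and Coifman and Meyer (1978). Our extension to graphs combines paraproducts (Bony, 1981) with a factorization from the theory of double operator integrals (Birman and Solomyak, 2003). The link between commutators and bounded mean oscillation (BMO) is due to Coifman et al. (1976). Our BMO upper bound uses its martingale form (Janson, 1981), the dilation of Rota (1962), and a semigroup norm of the kind studied by Junge and Mei (2012). Our lower bounds concern the features after modulus and pooling, so they do not follow from lower bounds on commutators.

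## 3 Scattering with Unsynchronized Clocks

We define signals and clocks, then filters and wavelets, and finally the error to be estimated.

### 3.1 Spatio-temporal graph signals and clocks

Let $\mathcal G$ be a finite connected undirected weighted graph with node set $\mathcal V$, adjacency matrix $\mathbf A$ and degree matrix $\mathbf D$. The spatial shift is the lazy walk $S_s=\frac12(I+\mathbf D^{-1}\mathbf A)$. It is self-adjoint with respect to its stationary distribution $\nu$ and has spectrum in $[0,1]$. The convention $\mathbf A\mathbf D^{-1}$ differs by a rescaling of nodes, which commutes with the modulus, temporal pooling and time warps.

Time is the circle $\mathbb T=\mathbb R/T\mathbb Z$, measured in frames. Signals are real functions on $\mathcal V\times\mathbb T$ with norm
$$\|X\|^2=\sum_v\nu_v\,\frac1T\int_{\mathbb T}|X(v,t)|^2dt .$$
We use continuous time because a sampled modulus does not commute even with a common fractional delay. Section 5 treats the sampled transform.

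A *clock error* is a real function $\tau(v,t)$ that is Lipschitz in $t$. It acts by
$$C_\tau X(v,t)=X(v,t+\tau(v,t)).$$
Its *drift* and *local skew* are
$$\rho=\|\partial_t\tau\|_\infty,\qquad \delta=\sup_t|\tau(\cdot,t)|_{\mathcal G},\qquad\text{where}\quad |a|_{\mathcal G}^2=\max_u\sum_vS_s(u,v)(a_u-a_v)^2 .$$
We assume $\rho\le\frac12$. The local skew is at most the largest disagreement between neighbors. A clock error $a\in\mathbb R^{\mathcal V}$ that is constant in time is called an *offset*.

### 3.2 Spatio-temporal graph filtering

Write $D_t=-i\partial_t$. A bank of $J$ filters is an operator
$$W=(W_1,\dots,W_J)=m\big(\sqrt{I-S_s},\,D_t\big).$$
The response $m(\xi,\omega)\in\mathbb R^J$ is bounded, even in each variable, and has a locally Lipschitz gradient. We write $|\cdot|$ for the Euclidean norm and $B=\|W\|$ for the upper frame bound.

The bank is *$(K,R)$-admissible* if, almost everywhere on $\mathbb R^2$,
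$$|\omega|^i|\partial_\omega^im|\le K,\qquad |\omega|^i|\partial_\xi^im|\le KR^i,\qquad i=0,1,2. \tag{1}$$
Unlike in the integral Lipschitz condition, the spatial derivative is weighted by the temporal frequency. The reason is that a delay growing by $\varepsilon$ per edge shifts the spatial frequency of a wave by about $\varepsilon\omega$.

### 3.3 Spatio-temporal graph wavelets

Like Pan et al., we use the geometric wavelets $\psi_j(x)=x^{2^{j-1}}-x^{2^j}$, $j\ge1$, of Gao et al. (2019). The temporal shift is $S_t=\mu(D_t)$, where $\mu(\omega)=\cos^2(\omega/2)\mathbf 1_{|\omega|\le\pi}$ is the response of the lazy walk on frames. Put $H_j=\psi_j(S_s)$ and $G_k=\psi_k(S_t)$.

**Separable wavelets.** These are the filters $H_j\otimes G_k$ with $j\le J_s$ and $k\le J_t$. A *sub-bank* keeps the pairs $(j,k)$ in a nonempty set $\Lambda$.

**Joint wavelets.** We apply the Kronecker, Cartesian and strong product formulas to the two lazy walks and normalize:
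$$\mathbf S=S_s\otimes S_t,\qquad \tfrac12(S_s\otimes I+I\otimes S_t),\qquad \tfrac13(S_s\otimes S_t+S_s\otimes I+I\otimes S_t).$$
The filters are $\zeta(D_t)\psi_j(\mathbf S)$ for $j\le J$. Here $0\le\zeta\le1$ is a fixed smooth even cutoff, supported in $[-2\pi,2\pi]$ and equal to $1$ on the Nyquist band $[-\pi,\pi]$.

**Cone wavelets.** Start from the separable bank. For each $k<J_s$, replace all filters $H_j\otimes G_k$ with $j>k$ by the single filter $S_s^{2^k}\otimes G_k$. Every filter remains separable, and their number does not increase. The energy $\|WX\|^2$ does not decrease for any signal, since $\sum_{j>k}\psi_j(x)^2\le(x^{2^k})^2$ on $[0,1]$.

### 3.4 Scattering transform and its clock error

Set $Z_\emptyset=X$ and $Z_{(p,j)}=|W_jZ_p|$. Let $U$ be the average over time, which is one of the pooling operators of Pan et al. The features of layer $\ell$ are $\Phi_\ell(X)=(UZ_p)_{|p|=\ell}$, and $\Phi=(\Phi_\ell)_{\ell<L}$ with $L\ge2$. Each $UZ_p$ is measured in $\ell^2(\nu)$, and squared norms are summed over paths. We study
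$$\operatorname{Err}(\tau)=\sup_{\|X\|\le1}\|\Phi(C_\tau X)-\Phi(X)\| .$$

## 4 Theoretical Analysis

All proofs are in Appendix B. Constants in $\lesssim$ and $\asymp$ are absolute unless stated otherwise. We first show that admissible banks almost commute with clock errors.

**Lemma 1.** *On every graph, every $(K,R)$-admissible bank satisfies*
$$\|WC_\tau-C_\tau W\|\lesssim K(\rho+R\delta).$$

### 4.1 Stability of joint and cone designs

**Theorem 1.** *For a $(K,R)$-admissible bank and every layer $\ell$,*
$$\|\Phi_\ell(C_\tau X)-\Phi_\ell(X)\|\lesssim\big(\ell B^{\ell-1}K(\rho+R\delta)+B^\ell\rho\big)\|X\| .$$
*For each of the three joint designs and for the cone design,*
$$\operatorname{Err}(\tau)\lesssim\rho+\delta .$$

The last constant is independent of the graph, the duration, the number of scales and the depth. Distant clocks may disagree by any amount.

### 4.2 Instability of separable designs

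**Theorem 2.** *Let $\Lambda$ be a separable sub-bank and let $d=\max_{(j,k)\in\Lambda}(j-k)$. Suppose that $T\ge8\cdot2^{k/2}$ for some maximizing pair $(j,k)$. Over all graphs and all clock errors with drift at most $\rho$ and local skew at most $\delta$,*
$$\sup\operatorname{Err}(\tau)\asymp\min\{1,\ \rho+2^{d/2}\delta\}.$$
*The lower bound already holds on unweighted cycles.*

The full bank has $d=J_s-1$, so a local skew of order $2^{-J_s/2}$ can change its features by a constant. The filters responsible are coarse in space and fine in time. The next result shows that a weighted derivative bound as in (1) is necessary for any bank.

**Proposition 1.** *Fix $T$ and a response $m$. If $\operatorname{Err}(a)\le\kappa|a|_{\mathcal G}$ for all offsets on all cycles, then for every $\theta\in\mathbb R$ and $\omega\in\frac{2\pi}T\mathbb Z$,*
$$\kappa\ge\frac4\pi\,|\omega|\,\big|\partial_\theta\, m(\sin(\theta/2),\omega)\big| .$$

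In particular, take any separable bank $m=h(\xi)\otimes g(\omega)$ with $|h(\xi_0)-h(0)|\ge c_0$ for some $\xi_0\in(0,1]$. Integrating in $\theta$ gives $\kappa\gtrsim c_0|\omega g(\omega)|/\xi_0$. For a fixed temporal bank, resolving coarser spatial scales therefore forces a proportionally larger constant.

### 4.3 Sensitivity to a given pattern of offsets

We now fix a simple unweighted graph with degrees at most $\Delta$, and an offset $a$. Define
$$\operatorname{Sens}(a)=\limsup_{\varepsilon\downarrow0}\operatorname{Err}(\varepsilon a)/\varepsilon .$$
Let $\operatorname{sd}_Q(a)$ be the standard deviation of $a$ under $\nu$ conditioned on $Q\subseteq\mathcal V$. Put
$$\|a\|_{\rm Lip}=\max_{u\sim v}|a_u-a_v|,\qquad \|a\|_{\rm BMO}=\max_{\text{balls }Q}\operatorname{sd}_Q(a),\qquad \|a\|_*^2=\sup_n\big\|S_s^n(a^2)-(S_s^na)^2\big\|_\infty .$$

Let $\operatorname{vol}(u,r)$ be the $\nu$-measure of the closed ball of radius $r$ about $u$, and let $h_n(u,v)=S_s^n(u,v)/\nu_v$. Call the graph *$\Gamma$-Gaussian* if $\operatorname{vol}(u,2r)\le\Gamma\operatorname{vol}(u,r)$ for all $u,r$, and if for all nodes and all $n\ge1$,
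$$h_n(u,u)\ge\frac{1}{\Gamma\operatorname{vol}(u,\sqrt n)},\qquad h_n(u,v)\le\frac{\Gamma e^{-\operatorname{dist}(u,v)^2/(\Gamma n)}}{\operatorname{vol}(u,\sqrt n)},$$
$$|h_n(u,v)-h_n(u,v')|\le\frac{\Gamma}{\operatorname{vol}(u,\sqrt n)}\Big(\frac{\operatorname{dist}(v,v')}{\sqrt n}\Big)^{1/\Gamma}.$$
These are the standard consequences of volume doubling and a Poincaré inequality (Delmotte, 1999). They hold uniformly for paths, cycles and grids of fixed dimension.

**Theorem 3.** *Let $T\ge12$. Constants may depend on $\Delta$, and in (c) also on $\Gamma$.*

*(a) For each joint design, $\operatorname{Sens}(a)\asymp\|a\|_{\rm Lip}$.*

*(b) For the full separable design, $\operatorname{Err}(a)\lesssim\|a\|_*$. If the spectral gap of $S_s$ is at least $2^{-J_s}$, then $\operatorname{Sens}(a)\gtrsim\operatorname{sd}_{\mathcal V}(a)-\|a\|_{\rm Lip}$.*

*(c) Suppose the graph is $\Gamma$-Gaussian, its diameter exceeds a constant depending on $\Gamma$, and $2^{J_s}\ge\operatorname{diam}^2$. Then the full separable design has $\operatorname{Sens}(a)\asymp\|a\|_{\rm BMO}$.*

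## 5 Worked Examples

**A slowly growing delay separates the designs.** Take the path on $\{1,\dots,N\}$ with $N$ large and $2^{J_s}\ge N^2$. For $a_v=v$, Theorem 3 gives sensitivity of order $1$ for the joint designs and of order $N$ for the separable design. For $a_v=\log v$, both have order $1$, although the end clocks differ by $\log N$. Thus the largest disagreement cannot replace the BMO norm.

**The separation survives sampling.** Consider the sampled transform on $\mathcal V\times\mathbb Z_T$, with offsets that are whole numbers of frames. Then $C_a$ permutes the samples, commutes with the modulus and preserves $U$. At each frequency in $[-\pi,\pi]$, the commutator is the same matrix as in continuous time. Hence the upper bounds of Section 4 hold unchanged.

Now let $n=2^{J_s}$ and $4\mid T$. Join two $n$-cliques by a perfect matching, and offset one clique by one frame. Then $|a|_{\mathcal G}=(2n)^{-1/2}$, so the joint and cone designs have $\operatorname{Err}(a)\lesssim n^{-1/2}$.

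For $X=\cos(\pi t/2)$, all separable features vanish. The vector equal to $\pm1$ on the two cliques has eigenvalue $1-1/n$, and its coefficient in $C_aX$ has modulus $\frac12$ at every frame. Since $\psi_1(\mu(\pi/2))=\frac14$ and $\|X\|=2^{-1/2}$, the separable design has
$$\operatorname{Err}(a)\ge\tfrac{\sqrt2}{8}\,\psi_{J_s}(1-1/n)\ge\tfrac1{25}.$$

**The Kronecker factors must be lazy.** If laziness is added only after taking the Kronecker product, the shift on cycles has response $\frac12(1+\cos\theta\cos\omega)$. At $\omega=\pi$, the $J$-th wavelet then falls from a constant to zero as $\theta$ crosses $[\pi-2^{-J/2},\pi]$. For even $T$, Proposition 1 gives $\kappa\gtrsim2^{J/2}$.

## 6 Conclusions

The two designs of ST-GST require different kinds of synchronization. We showed that: i) joint features are controlled by drift and local skew on every graph; ii) separable features respond to offsets accumulated over large distances; and iii) the cone design removes this dependence using only separable filters.

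These results are consistent with the experiments of Pan et al., since relative timing may be useful information in a given task. We have not tested classification accuracy. Also, condition (1) uses two derivatives while Proposition 1 concerns one, so we do not characterize stability for rough filters.

## References

M. Birman and M. Solomyak. Double operator integrals in a Hilbert space. *Integral Equations Operator Theory* 47, 2003.

J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. ENS* 14, 1981.

A. Calderón. Commutators of singular integral operators. *PNAS* 53, 1965.

D. Chung. Random dyadic shift scattering. arXiv:2611.33907, 2026.

R. Coifman and Y. Meyer. *Au delà des opérateurs pseudo-différentiels*. Astérisque 57, 1978.

R. Coifman, R. Rochberg and G. Weiss. Factorization theorems for Hardy spaces in several variables. *Ann. of Math.* 103, 1976.

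T. Delmotte. Parabolic Harnack inequality and estimates of Markov chains on graphs. *Rev. Mat. Iberoam.* 15, 1999.

F. Gama, A. Ribeiro and J. Bruna. Stability of graph scattering transforms. *NeurIPS*, 2019.

F. Gao, G. Wolf and M. Hirn. Geometric scattering for graph data analysis. *ICML*, 2019.

M. Getter and S. I. Trapasso. The stability landscape in wave-packet scattering. arXiv:2607.21578, 2026.

L. Grafakos. *Modern Fourier Analysis*, 3rd edition. Springer, 2014.

S. Hadou, C. Kanatsoulis and A. Ribeiro. Space-time graph neural networks. *ICLR*, 2022.

S. Janson. BMO and commutators of martingale transforms. *Ann. Inst. Fourier* 31, 1981.

M. Junge and T. Mei. BMO spaces associated with semigroups of operators. *Math. Ann.* 352, 2012.

C. Lenzen, T. Locher and R. Wattenhofer. Tight bounds for clock synchronization. *J. ACM* 57, 2010.

S. Mallat. Group invariant scattering. *Comm. Pure Appl. Math.* 65, 2012.

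F. Nicola and S. I. Trapasso. Stability of the scattering transform for deformations with minimal regularity. arXiv:2205.11142, 2022.

C. Pan, S. Chen and A. Ortega. Spatio-temporal graph scattering transform. *ICLR*, 2021.

G.-C. Rota. An "Alternierende Verfahren" for general positive operators. *Bull. AMS* 68, 1962.

M. Sabbaqi and E. Isufi. Graph-time convolutional neural networks. arXiv:2206.15174, 2022.

K. Tandon and C. Battiloro. Hilbert sheaf scattering transform. arXiv:2612.28348, 2026.

## A Admissibility of the Wavelet Designs

**Lemma 2.** *There is an absolute $K$ such that the joint and cone banks are $(K,1)$-admissible, and a separable sub-bank with $d=\max_\Lambda(j-k)$ is $(K,2^{d/2})$-admissible. All these banks have $B\le\frac12$.*

*Proof.* On $[0,1]$ we have $0\le\psi_j\le\frac14$ and $\sum_{j\le k}\psi_j(x)+x^{2^k}=x$. This gives the frame bounds.

Fix a smooth even compactly supported $\lambda$ with $\lambda(\xi)=1-\xi^2$ on $[-1,1]$ and $|\lambda|\le\frac12$ elsewhere. It is a response for $S_s$. Let $s$ be one of
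$$\lambda,\qquad \mu,\qquad \lambda\mu,\qquad \tfrac12(\lambda+\mu),\qquad \tfrac13(\lambda\mu+\lambda+\mu),$$
and let $r$ be the minimum of $1$ and the length of its argument. Each $s$ has a Lipschitz gradient, and
$$|s|\le e^{-cr^2},\qquad|1-s|\lesssim r^2,\qquad|\nabla s|\lesssim r .$$
Apply $|s^n-s^{2n}|\le n|s|^n|1-s|$ for $i=0$, and the chain rule for $i=1,2$. This gives
$$|\partial^i\psi_j(s)|\lesssim r^{2-i}\,2^je^{-c'2^jr^2}. \tag{2}$$
For $i=1,2$ the same bound holds for $\partial^i(s^{2^j})$. Consequently, for $i=0,1,2$,
$$\sum_j|\partial^i\psi_j(s)|\lesssim r^{-i},\qquad |\partial^i\psi_j(s)|+|\partial^i(s^{2^j})|\lesssim2^{ij/2}. \tag{3}$$

For a joint bank, $|\omega|\le2\pi r$ on the support of $\zeta$. The first bound in (3) and the product rule give (1).

For a sub-bank, put $g_k=\psi_k(\mu)$, which is supported in $[-\pi,\pi]$. The first bound in (3) gives the temporal conditions in (1), including $i=0$. For $i=1,2$, (2) and (3) give
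$$|\omega|^i\sum_{(j,k)\in\Lambda}|\partial_\xi^i\psi_j(\lambda)|\,|g_k|\lesssim2^{id/2}\sum_k(2^{k/2}|\omega|)^i|g_k|\lesssim2^{id/2}.$$
The additional cone responses $\lambda^{2^k}g_k$ satisfy the same estimates with $d=0$. ∎

## B Proofs

### B.1 Proof of Lemma 1

We bound the commutator in one frequency band, sum over bands, and integrate along a path of clocks.

**Lemma 3.** *Let $A_1,A_2$ be self-adjoint with a common orthonormal eigenbasis, and let $b$, $[A_1,b]$ and $[A_2,b]$ be bounded. Suppose $F:\mathbb R^2\to\mathbb R^J$ has a locally Lipschitz gradient, with $|\partial_1^iF|\le Kr_1^i$ and $|\partial_2^iF|\le Kr_2^i$ for $i=0,1,2$. Then*
$$\|[F(A_1,A_2),b]\|\lesssim K\big(r_1\|[A_1,b]\|+r_2\|[A_2,b]\|\big).$$

*Proof.* Rescale so that $K=r_1=r_2=1$. If $|g|,|g'|,|g''|\le1$, the divided difference $g[x,y]=\int_0^1g'(x+s(y-x))\,ds$ satisfies
$$|g[x,y]|+|\partial_yg[x,y]|\lesssim(1+|x-y|)^{-1}.$$
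So $g[x,\cdot]$ is uniformly bounded in the Sobolev space $H^1(\mathbb R;\mathbb C^J)$. Evaluation at $y$ is the $H^1$ pairing with $k_y=\frac12e^{-|\cdot-y|}$, and $\|k_y\|_{H^1}\le1$.

Let $(x_p,y_p)$ be the joint eigenvalues. The $(p,q)$ entry of the commutator is
$$F(\cdot,y_p)[x_p,x_q]\,[A_1,b]_{pq}+F(x_q,\cdot)[y_q,y_p]\,[A_2,b]_{pq}.$$
Each coefficient has the form $\alpha_p\beta_q$, with uniformly bounded vectors $\beta_q$ in a Hilbert space $\mathcal K$ and uniformly bounded operators $\alpha_p:\mathcal K\to\mathbb C^J$. For the first, take $\beta_q=k_{x_q}$ and let $\alpha_p$ pair with $F(\cdot,y_p)[x_p,\cdot]$. For the second, take $\beta_q=F(x_q,\cdot)[y_q,\cdot]$ and let $\alpha_p$ evaluate at $y_p$.

For any bounded $M$, the matrix $(\alpha_p\beta_qM_{pq})$ equals $\operatorname{diag}(\alpha)(M\otimes I_{\mathcal K})\operatorname{diag}(\beta)$. Its norm is therefore $\lesssim\|M\|$. ∎

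We also need the Carleson–Fefferman–Stein inequality (Grafakos, 2014, Section 3.3). For $\beta,\chi\in C_c^\infty(\mathbb R)$ with $\beta(0)=0$,
$$\sum_{k\in\mathbb Z}\big\|\beta(2^{-k}D_t)b\cdot\chi(2^{-k}D_t)g\big\|_2^2\le C_{\beta,\chi}\|b\|_\infty^2\|g\|_2^2 \tag{4}$$
on $\mathbb R$. It holds on $\mathbb T$ with the same constant. To see this, apply it for finitely many $k$ to periodic $b$ and to $g\mathbf 1_{[0,nT]}$, divide by $nT$, and let $n\to\infty$.

**Lemma 4.** *Let $W$ be $(K,R)$-admissible, and let $w$ be a smooth real function with any drift $\rho$ and local skew $\delta$. For smooth $f$,*
$$\|[W,w\partial_t]f\|\lesssim K(\rho+R\delta)\|f\| .$$

*Proof.* It suffices to treat trigonometric polynomials $f$. Primes denote time derivatives. Let $f_k$ be the part of $f$ with $2^k\le|\omega|<2^{k+1}$. Let $P_k=\chi(2^{-k}D_t)$, where $\chi$ is smooth, even, equal to $1$ on $[-\frac1{16},\frac1{16}]$, and supported in $[-\frac18,\frac18]$. Put $w_k=P_kw$ and $\mathcal Rf=\sum_k(w-w_k)f_k'$. Then
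$$[W,w\partial_t]f=\sum_k[W,w_k]f_k'+W\mathcal Rf-\mathcal RWf. \tag{5}$$

*The remainder.* We show $\|\mathcal Rf\|\lesssim\rho\|f\|$ at each node separately. Write
$$w-w_k=b_k+\sum_{n\ge7}(w_{k+n+1}-w_{k+n}),\qquad b_k=w_{k+7}-w_k .$$
We have $\|w_{i+1}-w_i\|_\infty\lesssim2^{-i}\rho$. For $n\ge7$, the product $(w_{k+n+1}-w_{k+n})f_k'$ has frequencies in $2^{k+n-5}\le|\omega|\le2^{k+n-1}$. For fixed $n$ these bands have bounded overlap, so the sum over $k$ has norm $\lesssim2^{-n}\rho\|f\|$. This is summable in $n$.

The product $b_kf_k'$ has frequencies $|\omega|\le2^{k+5}$, so it is fixed by $P_{k+9}$. For any $g$,
$$\Big|\sum_k\langle b_kf_k',g\rangle\Big|\le2\|f\|\Big(\sum_k\|2^kb_k\,P_{k+9}g\|^2\Big)^{1/2}\lesssim\rho\|f\|\|g\| .$$
The last step is (4), because $2^kb_k=\beta(2^{-k}D_t)w'$ with $\beta(\omega)=(\chi(2^{-7}\omega)-\chi(\omega))/(i\omega)$. Since $\|W\|\le K$, the last two terms of (5) have norm $\lesssim K\rho\|f\|$.

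*The main term.* Both $f_k'$ and $w_kf_k'$ have frequencies in $2^{k-1}\le|\omega|\le2^{k+2}$. In the $k$-th term we may therefore replace $m$ by $F=m(\xi,\omega)\eta(2^{-k}\omega)$, where $\eta\in C_c^\infty(\mathbb R\setminus\{0\})$ is fixed and equals $1$ for $\frac12\le|\omega|\le4$. By (1), $F$ satisfies the hypothesis of Lemma 3 with constant $O(K)$, $r_1=R2^{-k}$ and $r_2=2^{-k}$.

Give each ordered pair $(u,v)$ the weight $\frac12\nu_uS_s(u,v)$, and set $\nabla x(u,v)=x_v-x_u$. Then $\nabla^*\nabla=I-S_s$. On the direct sum of time-dependent node functions and pair functions, let
$$A_1=\begin{pmatrix}0&\nabla^*\\ \nabla&0\end{pmatrix},\qquad A_2=D_t .$$
Because $F$ is even in $\xi$, the operator $F(A_1,A_2)$ is block diagonal, with node block $F(\sqrt{I-S_s},D_t)$.

Let $b$ multiply by $w_k(v,t)$ both at the node $v$ and at each pair $(u,v)$. Then
$$(\nabla b-b\nabla)x(u,v)=\big(w_k(v,t)-w_k(u,t)\big)x_u .$$
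The convolution kernels of the $P_k$ have uniformly bounded $L^1$ norms. Hence $\|[A_1,b]\|\lesssim\delta$ and $\|[A_2,b]\|\lesssim\rho$. Lemma 3 gives
$$\|[W,w_k]f_k'\|\lesssim K2^{-k}(\rho+R\delta)\|f_k'\|\lesssim K(\rho+R\delta)\|f_k\| .$$
These terms lie in frequency bands of bounded overlap, so summing over $k$ proves the claim. ∎

*Proof of Lemma 1.* Mollifying $\tau$ in time increases neither drift nor local skew, and the corresponding operators $C_\tau$ converge strongly. We may therefore assume that $\tau$ is smooth.

For $0\le s\le1$, let $\varphi_{s,v}(t)=t+s\tau(v,t)$ and $w_s(v,t)=\tau(v,\varphi_{s,v}^{-1}(t))$. Then $\|C_{s\tau}^{\pm1}\|\le\sqrt2$. On smooth signals $\partial_sC_{s\tau}=C_{s\tau}w_s\partial_t$, so
$$\partial_s\big(C_{s\tau}WC_{s\tau}^{-1}\big)=C_{s\tau}[w_s\partial_t,W]C_{s\tau}^{-1}. \tag{6}$$

The drift of $w_s$ is at most $2\rho$. To bound its local skew, fix $u$ and $t$, and put $t_v=\varphi_{s,v}^{-1}(t)=t-sw_s(v,t)$. Then
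$$|w_s(u,t)-w_s(v,t)|\le|\tau(u,t_u)-\tau(v,t_u)|+\rho\,|w_s(u,t)-w_s(v,t)| .$$
Absorb the last term. Since $t_u$ does not depend on $v$, the local skew of $w_s$ is at most $2\delta$. Apply Lemma 4 to (6), integrate over $s$, and multiply on the right by $C_\tau$. ∎

### B.2 Proof of Theorem 1

Let $\eta=\|[W,C_\tau]\|$ and $e_\ell^2=\sum_{|p|=\ell}\|Z_p(C_\tau X)-C_\tau Z_p(X)\|^2$. The modulus is nonexpansive and commutes with $C_\tau$. Hence $e_0=0$ and $e_{\ell+1}\le Be_\ell+\eta B^\ell\|X\|$, so $e_\ell\le\ell B^{\ell-1}\eta\|X\|$.

A change of variables gives
$$(UC_\tau Z-UZ)(v)=\frac1T\int_{\mathbb T}Z(v,t)\big((\varphi_{1,v}^{-1})'(t)-1\big)\,dt, \tag{7}$$
so $\|UC_\tau-U\|\le2\rho$. Therefore
$$\|\Phi_\ell(C_\tau X)-\Phi_\ell(X)\|\le(\ell B^{\ell-1}\eta+2\rho B^\ell)\|X\|. \tag{8}$$
Lemma 1 gives the first claim. The second follows from Lemma 2, since (8) is summable over $\ell$ when $B\le\frac12$. ∎

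### B.3 Proof of Theorem 2

Lemma 2 and Theorem 1 give $\operatorname{Err}(\tau)\lesssim\rho+2^{d/2}\delta$. Also $\operatorname{Err}(\tau)\lesssim1$, because $\|\Phi(X)\|\lesssim\|X\|$.

For the drift lower bound, give every node the same triangular wave $\tau$ with $|\tau'|=\rho$. The factor in parentheses in (7) then has modulus at least $2\rho/3$. Taking $X$ to be its sign changes $\Phi_0$ by at least $2\rho/3$.

For the skew lower bound we use two facts. First, suppose a filter acts at a frequency $\omega\ne0$ as the real matrix $H$. For $X=\operatorname{Re}(xe^{i\omega t})$, the corresponding first-layer feature of $C_aX$ is
$$\tfrac2\pi\,\big|H(e^{i\omega a}x)\big|,\qquad\text{with the modulus taken entrywise.} \tag{9}$$
Second,
$$\psi_j(\cos^2(\theta/2))\gtrsim1\qquad\text{when}\quad\tfrac12\le2^{j/2}\theta\le2, \tag{10}$$
because $\cos^{2^j}(\theta/2)$ is then bounded away from $0$ and $1$.

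Take the maximizing pair $(j,k)$ and the cycle with $N=4\lceil2^{j/2}\rceil$ nodes. Then $\theta=2\pi/N$ satisfies (10). The assumption on $T$ provides a frequency $\omega\in\frac{2\pi}T\mathbb Z$ with $1\le2^{k/2}\omega\le2$. Put
$$e_v=\cos(\theta v),\qquad \alpha=\min\{\delta/\theta,\,1/\omega\},\qquad a=\alpha e .$$
The local skew of $a$ is at most $\delta$.

The signal $X=\cos\omega t$ is annihilated by $H_j$. On the other hand, $e$ is an eigenvector of $H_j$ with eigenvalue $\gtrsim1$, and $\omega\alpha\le1$. Hence
$$\|H_je^{i\omega a}\|\gtrsim|\langle e^{i\omega a},e\rangle|\ge\frac1N\sum_ve_v\sin(\omega\alpha e_v)\gtrsim\omega\alpha\asymp\min\{1,2^{d/2}\delta\}.$$
By (9), and (10) applied to $G_k$, the feature indexed by $(j,k)$ changes by at least a constant times this amount. The larger of the two lower bounds gives the theorem. ∎

### B.4 Proof of Proposition 1

Assume $\omega\ne0$ and write $M(\theta)=m(\sin(\theta/2),\omega)$. By continuity we may assume that $\theta/2\pi$ is rational. Take even cycles with $N\theta\in2\pi\mathbb Z$, and set
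$$X=\cos(\theta v+\omega t),\qquad a_v=\varepsilon\operatorname{dist}(v,0).$$
Then $|a|_{\mathcal G}\|X\|=\varepsilon/2$.

On the two halves of the cycle, $e^{i(\theta v+\omega a_v)}$ is a plane wave of frequency $\theta\pm\varepsilon\omega$. A fixed polynomial in $S_s$ multiplies it by the corresponding response, except at boundedly many nodes, where the output stays bounded. Approximate each filter uniformly on $[0,1]$ by polynomials and let $N\to\infty$. Then (9) yields
$$\frac2{\pi^2}\sum_\pm\sum_j\big(|M_j(\theta\pm\varepsilon\omega)|-|M_j(\theta)|\big)^2\le\frac{\kappa^2\varepsilon^2}4 .$$
Since $M_j$ is real, $(|M_j(\theta+h)|-|M_j(\theta)|)^2/h^2\to M_j'(\theta)^2$, including at its zeros. Divide by $\varepsilon^2$ and let $\varepsilon\to0$. ∎

### B.5 Proof of Theorem 3

Write $S=S_s$. Let $x=\mathbf 1_Q(1+iy)$, with $Q\subseteq\mathcal V$ and $y$ real. At any node where $Hx(v)\ne0$, differentiating (9) and symmetrizing gives
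$$\Big|\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\frac2\pi\big|H(e^{i\varepsilon\omega a}x)(v)\big|\Big|=\frac{|\omega|}{\pi|Hx(v)|}\Big|\sum_{u,w\in Q}H_{vu}H_{vw}(a_u-a_w)(y_u-y_w)\Big|. \tag{11}$$

**Part (a).** The upper bound follows from Theorem 1, since $|a|_{\mathcal G}\le\|a\|_{\rm Lip}$.

For the lower bound, fix an edge $Q=\{u,w\}$. At a frequency $|\omega|\le\pi$, the joint shift is $\alpha S+\beta I$, where $(\alpha,\beta)$ is
$$(\mu,0),\qquad(\tfrac12,\tfrac\mu2),\qquad\text{or}\qquad(\tfrac{1+\mu}3,\tfrac\mu3).$$
Let $H=\psi_1(\alpha S+\beta I)$. Its entries are polynomials of degree at most two in $\mu$. The entry
$$H_{uw}=\alpha\big((1-2\beta)S_{uw}-\alpha(S^2)_{uw}\big)$$
is a nonzero polynomial, because $\alpha$ and $1-2\beta$ are linearly independent. For $0<\mu<1$, the matrix $H$ is positive semidefinite on $\ell^2(\nu)$ and has a positive eigenvalue on constants, so $H_{uu}>0$.

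Thus $H_{uu}H_{uw}$ is a nonzero polynomial of degree at most four. Only finitely many such polynomials occur for a given $\Delta$. The five frequencies $2\pi i\lfloor T/10\rfloor/T$, $1\le i\le5$, lie in $[\pi/10,\pi]$ and have uniformly separated values of $\mu$. By Lagrange interpolation, $|H_{uu}H_{uw}|\gtrsim1$ at one of them.

Use (11) at that frequency, with $v=u$, $y_u=1$ and $y_w=-1$. Since $0<|Hx(u)|\lesssim1$, the derivative is $\gtrsim|a_u-a_w|$. Finally, $\|X\|^2=\nu_u+\nu_w\le(1+\Delta)\nu_u$, which proves (a).

**Part (b), lower bound.** Choose a frequency $\omega\in[2^{-1/2},2^{1/2}]$, which exists because $T\ge12$, and take $X=\cos\omega t$. Since $H_j\mathbf 1=0$, (9) and (10) give
$$\operatorname{Sens}(a)^2\gtrsim\sum_j\|H_ja\|^2 .$$
For $0\le x\le1-2^{-J_s}$ we have $\sum_{j\le J_s}\psi_j(x)^2\gtrsim x^2$. To see this, use $j=1$ if $x\le\frac12$, and otherwise the $j$ with $2^{-j}\le1-x<2^{1-j}$. The spectral gap assumption now gives
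$$\operatorname{Sens}(a)\gtrsim\operatorname{sd}_{\mathcal V}(Sa)\ge\operatorname{sd}_{\mathcal V}(a)-\|a\|_{\rm Lip}.$$

**Part (b), upper bound.** Let $W_s=(H_j)_{j\le J_s}$. Duhamel's formula gives $\|[W_s,e^{i\omega a}]\|\le|\omega|\,\|[W_s,a]\|$, and the temporal bank vanishes for $|\omega|>\pi$. By (8), it suffices to prove $\|[W_s,a]\|\lesssim\|a\|_*$.

Let $Y_0,\dots,Y_M$ be the stationary lazy walk, with $M=2^{J_s}$. Let $\mathbb E_n$ condition on $Y_n,\dots,Y_M$. Write $F_n=\mathbb E_nF$ and $\mathsf d_n=\mathbb E_n-\mathbb E_{n+1}$. By reversibility, $\mathbb E_nf(Y_0)=S^nf(Y_n)$, and conditioning this on $Y_0$ gives $S^{2n}f(Y_0)$.

Put $b=a(Y_0)$ and $\mathcal P_j=\mathbb E_{2^{j-2}}-\mathbb E_{2^{j-1}}$ for $2\le j\le J_s$. The $\mathcal P_j$ are mutually orthogonal projections, and
$$([H_j,a]f)(Y_0)=\mathbb E\big[\,[\mathcal P_j,b]f(Y_0)\mid Y_0\big]. \tag{12}$$

For each $i$,
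$$\mathbb E_i\sum_{n<i}|\mathsf d_nb|^2=\mathbb E_i|b-b_i|^2\le\|a\|_*^2 .$$
The difference $\mathsf d_nb$ depends only on $Y_n$ and $Y_{n+1}$, and nonzero transition probabilities are at least $1/(2\Delta)$. It follows that $|\mathsf d_nb|\le\sqrt{2\Delta}\,\|a\|_*$.

Let $F_i^*=\max_{n\ge i}|F_n|$ and $F_{M+1}^*=0$. Summation by parts and Doob's inequality give
$$\sum_n\mathbb E|\mathsf d_nb|^2|F_{n+1}|^2\le\sum_{i\ge1}\mathbb E\Big[\big((F_i^*)^2-(F_{i+1}^*)^2\big)\sum_{n<i}|\mathsf d_nb|^2\Big]\le4\|a\|_*^2\|F\|^2 .$$

Now decompose
$$bF=b_MF_M+\sum_nb_{n+1}\mathsf d_nF+\Pi F,\qquad \Pi F=\sum_n(\mathsf d_nb)F_n .$$
As operators on $F$, the first two terms commute with every $\mathsf d_n$. Hence $[\mathcal P_j,b]=[\mathcal P_j,\Pi]$. Moreover,
$$\mathbb E[G\,\Pi F]=\sum_n\mathbb E\big[\mathsf d_nb\,(F_{n+1}\mathsf d_nG+G_{n+1}\mathsf d_nF+\mathsf d_nF\,\mathsf d_nG)\big].$$
The preceding estimates give $\|\Pi\|\le(4+\sqrt{2\Delta})\|a\|_*$. By (12) and orthogonality,
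$$\sum_{j\ge2}\|[H_j,a]f\|^2\le4\|\Pi\|^2\|f\|^2 .$$
Finally, $\|[H_1,a]\|\le3\|a\|_{\rm Lip}$, and taking $n=1$ in the definition of $\|a\|_*$ shows $\|a\|_{\rm Lip}^2\le4\Delta\|a\|_*^2$. This proves (b).

**Part (c), upper bound.** Fix $u$ and $n$, and let $Q_i$ be the ball of radius $2^i\sqrt n$ about $u$. By doubling, the means of $a$ on $Q_i$ and $Q_0$ differ by $\lesssim i\|a\|_{\rm BMO}$. Splitting into annuli and using the Gaussian upper bound,
$$\big(S^n(a^2)-(S^na)^2\big)(u)\lesssim\sum_{i\ge0}\Gamma^ie^{-4^{i-1}/\Gamma}(1+i)^2\|a\|_{\rm BMO}^2\lesssim\|a\|_{\rm BMO}^2 .$$
Now apply the upper bound in (b).

**Part (c), lower bound.** We find a wavelet that is positive on a given ball, so that no cancellation occurs in (11).

For $1\le r\le\operatorname{diam}/6$, there is a node at distance $\lfloor3r\rfloor$ from $u$. Its ball of radius $r$ is disjoint from that of $u$, so doubling gives
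$$\operatorname{vol}(u,4r)\ge(1+\Gamma^{-2})\operatorname{vol}(u,r).$$
Iterating this and using the diagonal bounds, we obtain a power of two $M=M(\Gamma)$ such that
$$h_{Mn}(u,u)\le\tfrac12h_n(u,u)\qquad\text{whenever }\sqrt{Mn}\le\operatorname{diam}/6 .$$
For such an $n$ that is a power of two, $S^n-S^{Mn}$ is a sum of $\log_2M$ wavelets of the bank. One of them therefore satisfies $H_j(u,u)/\nu_u\gtrsim1/\operatorname{vol}(u,\sqrt n)$.

Let $Q$ be the ball of radius $r\ge1$ about $u$, and let $n$ be the least power of two above $C_1r^2$. By symmetry, doubling and the Hölder bound, $H_j(v,w)/\nu_w$ varies on $Q\times Q$ by $\lesssim C_1^{-1/(2\Gamma)}/\operatorname{vol}(u,\sqrt n)$. Fix $C_1$ large and then $c_1$ small, both depending only on $\Gamma$. For $r\le r_0:=c_1\operatorname{diam}$, we obtain
$$H_j(v,w)\asymp\nu_w/\nu(Q)\qquad(v,w\in Q).$$

Suppose $a$ is not constant on $Q$, and let $\bar a$ be its mean there. Use (11) with $y=(a-\bar a)/\operatorname{sd}_Q(a)$, the frequency $\omega$ from (b), and $H=\psi_1(\mu(\omega))H_j$. For $v\in Q$, every term of the sum is nonnegative and $0<|Hx(v)|\lesssim1$. The derivative is therefore $\gtrsim\operatorname{sd}_Q(a)$ at every $v\in Q$. Since $\|X\|^2=\nu(Q)$,
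$$\operatorname{sd}_Q(a)\lesssim\operatorname{Sens}(a)\qquad\text{for all balls of radius at most }r_0 .$$

It remains to treat larger balls. The diameter assumption lets us take $r_0\ge2$. By doubling, balls of radius $r_0/2$ have measure $\gtrsim1$. If two centers are within distance $r_0/2$, their balls of radius $r_0$ share such a ball, so the means of $a$ on them differ by $\lesssim\operatorname{Sens}(a)$.

Any two nodes are joined by $O(1)$ such steps, and $O(1)$ balls of radius $r_0$ cover $\mathcal V$. Hence $\operatorname{sd}_{\mathcal V}(a)\lesssim\operatorname{Sens}(a)$. A ball $Q$ of radius greater than $r_0$ has measure $\gtrsim1$, so $\operatorname{sd}_Q(a)\lesssim\operatorname{sd}_{\mathcal V}(a)$. This proves (c). ∎
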